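# Giant Basins of Attraction under the Reluctant Dynamic in Two-Player Random Ordinal Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a two-player ordinal potential game with $K$ actions per player, whose potential is a uniformly random ranking of the $K^2$ profiles. Under best response, better equilibria are known to have larger expected basins of attraction. We ask what happens under the opposite rule, the reluctant dynamic, which always makes the unilateral move that improves the potential least.

As $K\to\infty$, an equilibrium of prescribed ranking at most $\varepsilon K$, with $\varepsilon<1/2$, attracts $(2+o(1))K$ profiles on average. Yet its basin is bounded in probability, with a Catalan limit law. Most profiles lie in a few giant basins, whose equilibria have asymptotically independent uniform rankings. Their sizes, divided by $K^2$, converge in distribution to the block frequencies of a Kingman coalescent with uniform entrance times. For $1\ll j\ll K$, the $j$-th largest basin is asymptotic in probability to $K^2/(\pi j^2)$.

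## 1. Introduction

In a finite potential game every maximal sequence of unilateral improvements ends at a pure Nash equilibrium (Monderer and Shapley, 1996). A deterministic improvement rule therefore divides the action profiles into basins of attraction, whose sizes say how the rule selects among equilibria. Collevecchio, Mimun, Quattropani, and Scarsini (2024) studied this division for the best response dynamic (BRD) in a random $K\times K$ ordinal potential game. Such a game has about $K/2$ equilibria. They showed that the $\lfloor\varepsilon K\rfloor$-th best one attracts about $K\exp\{\sqrt{1-2\varepsilon}\}$ profiles on average.

BRD takes the largest step available to the moving player, so it only uses the lowest values of the potential. What do the basins look like when the steps are as small as possible? Trajectories are then long and have many opportunities to meet. We show that this changes the nature of equilibrium selection.

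### 1.1. Our contribution

We keep the random game of Collevecchio et al. (2024), with two players and equal action sets. We replace BRD by the *reluctant dynamic*: among the improving deviations of both players, play the one that changes the potential least. This rule compares the two players' deviations through the potential. In a game of common interest it only needs the shared preference order.

We describe the basins at every scale as $K\to\infty$.

- **Expected size.** An equilibrium of prescribed ranking at most $\varepsilon K$, with $\varepsilon<1/2$, attracts $(2+o(1))K$ profiles on average, whatever its ranking (Theorem 3.2).
- **Typical size.** The same basin is bounded in probability. With probability tending to $1/4$, the best profile of the game attracts only itself (Theorem 3.3).
- **Largest basins.** They have order $K^2$, and we identify the joint limit law of their sizes and rankings (Theorem 3.4).
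- **Intermediate basins.** They follow a deterministic inverse-square law (Theorem 3.5).

In particular, two independent uniform starting profiles lead to the same equilibrium with probability tending to $(1-e^{-2})/2\approx0.43$. Under BRD this probability tends to zero. So the reluctant dynamic is highly selective in a given game, although it is asymptotically blind to the quality of what it selects.

### 1.2. Related literature

The closest work is Collevecchio et al. (2024), whose results on basin sizes concern expectations under BRD. Mimun et al. (2024) proved that the number of equilibria is concentrated around $K/2$. For other questions about dynamics in random games, see Amiet et al. (2021), Ashkenazi-Golan et al. (2025), and Karelas et al. (2026).

The reluctant rule comes from spin glasses (Parisi, 2003). In local search it is called worst improvement, and has been studied experimentally (Basseur and Goëffon, 2014; Tari and Ochoa, 2021). Nowak and Krug (2015) found numerically that, on a hypercube with i.i.d. values, it ends at local optima of typical mean height. Corollary 3.6(a) proves a counterpart of their observation in our model. We know of no earlier limit theorem for the basins of this rule. Macroscopic random basins do occur in the adaptive map, where each state independently chooses a successor at least as good as itself. There the limit is Poisson–Dirichlet and the best attractors dominate (Fontanari, 2026).

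Our limit is the coalescent of Kingman (1982) with lineages entering at different times, as in Rodrigo and Felsenstein (1999). For the closely related coalescents with immigration and erosion, Foutel-Rodier et al. (2020) proved a square-root law for the number of blocks and a critical branching law for small blocks. Theorems 3.3 and 3.5(a) have the same form, but they concern scales that convergence to the coalescent does not reach.

Kingman's coalescent is also known to arise from rapidly mixing coalescing random walks (Oliveira, 2013). Our trajectories are deterministic given the game, and not Markovian when averaged over it. We expose the potential only along them, much as Lavrov and Loh (2016) do for a greedy path in an edge-ordered graph. Deducing a power law from the number of classes hit by a sample goes back to Karlin (1967).

## 2. The game

Both players have action set $[K]=\{1,\dots,K\}$. We call action profiles *cells*, and rows and columns *lines*. Two distinct cells are *neighbors* if they share a line.

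The game is given by a bijection $\Psi\colon[K]^2\to[K^2]$, its potential. A unilateral deviation benefits the deviating player exactly when it lowers $\Psi$. The pure Nash equilibria are thus the cells with no neighbor of lower potential. We list them as $\eta_1,\dots,\eta_{W_K}$ in increasing order of potential, and write $\Lambda(\eta_k)=k$ for the *ranking*.

Throughout, $\Psi$ is uniformly distributed. We realize it as the ranking of i.i.d. uniform *values* $U_x\in(0,1)$. Limits are taken as $K\to\infty$, and $K$ is assumed large.

The next lemma is a version of Proposition 6.2(a) of Collevecchio et al. (2024).

**Lemma 2.1.** *Let $G(s)$ be the number of equilibria with value at most $s/K$. Then $G(s)/K\to g(s):=(1-e^{-2s})/2$ in probability, uniformly for $s$ in bounded intervals.*

*Proof.* We have $\mathsf E G(s)=K^2\int_0^{s/K}(1-u)^{2K-2}du\sim Kg(s)$. Two neighbors cannot both be equilibria, so
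$$\mathsf E[G(s)(G(s)-1)]=K^2(K-1)^2\iint_{[0,s/K]^2}\big((1-u)(1-v)\big)^{2K-4}(1-u\vee v)^2\,du\,dv\sim K^2g(s)^2.$$
Chebyshev's inequality gives convergence for each $s$, and monotonicity makes it uniform. ∎

In particular, $\mathsf P(W_K\ge\varepsilon K)\to1$ for every $\varepsilon<1/2$.

## 3. Reluctant dynamic

If $x$ is not an equilibrium, let $\Gamma(x)$ be the neighbor of $x$ with the largest potential below $\Psi(x)$. If $x$ is an equilibrium, let $\Gamma(x)=x$. The *reluctant dynamic* iterates $\Gamma$, and the basin of attraction of an equilibrium $\eta$ is
$$\mathsf{BoA}(\eta):=\{x:\Gamma^i(x)=\eta\text{ for some }i\ge0\}.$$
Let $B_1\ge B_2\ge\cdots$ be the ordered basin sizes. For $k>W_K$ we set $\mathsf{BoA}(\eta_k)=\varnothing$ and $B_k=0$.

**Example 3.1.** The potential
$$\begin{pmatrix}\mathbf 1&5&9\\6&\mathbf 2&7\\8&4&\mathbf 3\end{pmatrix}$$
has three equilibria, shown in bold. Under BRD with the row player moving first, each attracts its own column. The reluctant moves are $9\to7\to6\to2$, $8\to6$, and $5\to4\to3$. The reluctant basins therefore have sizes $1$, $5$, and $3$.

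We first give the mean and the distribution of a single basin.

**Theorem 3.2.** *Uniformly in $k\in[K]$,*
$$\mathsf E|\mathsf{BoA}(\eta_k)|=2K\,\mathsf P(W_K\ge k)+O(\sqrt K).$$
*In particular, $\mathsf E|\mathsf{BoA}(\eta_{\lfloor\varepsilon K\rfloor})|/K\to2$ for every $\varepsilon\in(0,1/2)$.*

**Theorem 3.3.** *Fix $\varepsilon\in(0,1/2)$ and let $1\le k=k(K)\le\varepsilon K$. For every $m\ge1$,*
$$\mathsf P\big(|\mathsf{BoA}(\eta_k)|=m\big)\to\frac1{m+1}\binom{2m}{m}4^{-m}.$$
*These limits sum to one.*

The mean is thus carried by rare large basins. To describe them, let particles $1,\dots,m$ enter at i.i.d. uniform times in $[0,1]$, each as a singleton block. Let every pair of blocks present merge at rate $2$, and call $\Pi^m$ the partition of $[m]$ at time $1$.

The laws of the $\Pi^m$ are exchangeable and consistent under restriction, so they define an exchangeable partition of $\mathbb N$. Let $P_1\ge P_2\ge\cdots$ be the asymptotic frequencies of its blocks. Let $V_1,V_2,\dots$ be i.i.d. uniform on $[0,1/2]$ and independent of $(P_j)$.

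**Theorem 3.4.** *Almost surely $\sum_jP_j=1$. Moreover:*

(a) *$(B_j/K^2)_{j\ge1}$ converges in distribution in $\ell^1$ to $(P_j)_{j\ge1}$.*

(b) *With $p_\eta:=|\mathsf{BoA}(\eta)|/K^2$,*
$$\sum_\eta p_\eta\,\delta_{(p_\eta,\,\Lambda(\eta)/K)}\ \longrightarrow\ \sum_jP_j\,\delta_{(P_j,V_j)}$$
*in distribution, as random probability measures on $[0,1]^2$ with the weak topology.*

Between the bounded and the macroscopic scale, the randomness disappears.

**Theorem 3.5.** *The following limits hold in probability.*

(a) *If $n\to\infty$ and $n=o(K^2)$, then the number of distinct equilibria reached from $n$ independent uniform cells, divided by $\sqrt n$, tends to $1$.*

(b) *If $m\to\infty$ and $m=o(K^2)$, then $\dfrac{\sqrt{\pi m}}{K}\,\#\{\eta:|\mathsf{BoA}(\eta)|>m\}\to1$.*

(c) *If $j\to\infty$ and $j=o(K)$, then $\pi j^2B_j/K^2\to1$.*

**Corollary 3.6.**

(a) *The ranking of the equilibrium reached from a uniform cell, divided by $K$, converges in distribution to the uniform law on $[0,1/2]$.*

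(b) *Two independent uniform cells lead to the same equilibrium with probability tending to $(1-e^{-2})/2$.*

(c) *For each $\delta\in(0,1)$ there is $J$ such that $\liminf_K\mathsf P(B_1+\dots+B_J>(1-\delta)K^2)\ge1-\delta$. Moreover, $\liminf_K\mathsf P(B_1>(1-\delta)K^2)>0$.*

**Remark 3.7.** Under BRD the probability in (b) is $O(K^{-1/3})$, so no basin is macroscopic. To see this, view lines as vertices and cells as edges of a complete bipartite graph. If two distinct columns lead to the same equilibrium, they are joined by a simple path whose values first decrease and then increase. These values never exceed the larger of the two column minima. The expected number of such paths with all values below $s/K$ is at most
$$\sum_{l\ge1}K^{l-1}\Big(\frac sK\Big)^l\frac{2^{l-1}}{l!}\le \frac{e^{2s}}K.$$
The probability in question is therefore at most $1/K+2e^{-s}+e^{2s}/K$. Take $s=\frac13\log K$.

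## 4. The decremental construction

The incremental construction of Collevecchio et al. (2024) reveals the potential from the best cell upward. We go downward, and reveal only the cells that our trajectories visit.

Give cell $x$ the *time* $T_x=1-U_x$. A trajectory at $x$ then moves to the first neighbor of $x$ whose time comes after $T_x$. We represent the current positions of the trajectories by rooks, and call a cell *attacked* if it shares a line with a rook. Let $R_t$ be the set of rooks at time $t$, let $N_t=|R_t|$, and let $S_t$ be the set of *seen* cells.

**Algorithm 1 (Decremental construction).** The input is a probability $\rho$, a time $t_0\in[0,1)$, and sets $R_{t_0}\subseteq S_{t_0}$ with $|R_{t_0}|\le1$. Independently, each cell outside $S_{t_0}$ receives a uniform time in $(0,1)$ and is *marked* with probability $\rho$. Process the cells with $T_x>t_0$ in order of time.

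1. If $x$ is attacked, remove the rooks that attack it, put a rook on $x$, and declare $x$ seen.
2. If $x$ is marked and not attacked, put a rook on $x$ and declare $x$ seen. We call this a *birth*.
3. Otherwise do nothing.

Two rooks never share a line. A line is *occupied* if it contains a rook, and *vacant* otherwise. A *corner* is a cell in the row of one rook and the column of another. There are $N_t(N_t-1)$ corners, and two rooks merge exactly when one of their two corners becomes seen. This is the origin of the rate $2$ in the definition of $\Pi^m$.

Call a set of cells *sparse* if it has at most $\sqrt K/3$ cells in each line. We use the algorithm in two regimes, each with its own tolerance $\theta$.

- **(S) Sampling.** Here $t_0=0$, $S_0=\varnothing$, and $\rho=n/K^2$ with $1\le n=o(K^2)$. Set $\theta=\rho^{1/4}$. By induction on the processed cells, the rooks are the current positions of the trajectories started at the marked cells processed so far. Hence $R_1$ is the set of equilibria whose basins contain a marked cell.
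- **(O) One trajectory.** Here $\rho=0$, $R_{t_0}=\{x_0\}$, and $S_{t_0}=D\cup\{x_0\}$, where $D$ is sparse and $x_0\notin D$. Set $\theta=K^{-1/2}$. The rook follows the trajectory from $x_0$ when the cells of $D$ are deleted, conditionally on $T_{x_0}=t_0$.

In both regimes $\theta\to0$, $\theta K\ge\sqrt K$, and $\rho\le\theta^2$. Each line initially has at most $\theta K/2$ seen cells.

Let $(\mathcal F_t)$ be the filtration generated by $(S_t)$, to which $(R_t)$ is adapted. Put $h_x(t)=1$ if $x$ is attacked just before time $t$, and $h_x(t)=\rho$ otherwise. Put $w_x(t)=\int_{t_0}^th_x(s)\,ds$.

**Lemma 4.1.** *With respect to $(\mathcal F_t)$, cell $x$ becomes seen with intensity*
$$\lambda_x(t)=\mathbf 1\{x\notin S_{t-}\}\,\frac{h_x(t)}{1-w_x(t)}.$$

*Proof.* Fix a possible history up to time $t$, in which cells $x_1,\dots,x_i$ become seen at times $t_1<\dots<t_i$. It determines which cells are attacked at each time. The history occurs if and only if two conditions hold:

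- each $x_l$ has time $t_l$, and is marked if it is not attacked then;
- for every other $x\notin S_{t_0}$, it is not the case that $T_x\in(t_0,t]$ with $x$ marked or attacked at that time.

With the history fixed, these are separate conditions on the individual cells. The event excluded for $x$ has probability $w_x(t)$ and is contained in $\{T_x\le t\}$. So, given $\mathcal F_t$, the unseen cells are independent, and $T_x$ has density $1/(1-w_x(t))$ on $(t,1)$. On $\{T_x>t\}$ the mark still has probability $\rho$, independently of $T_x$. The formula follows. ∎

## 5. Asymptotic analysis of the decremental construction

### 5.1. The stopped construction

Let $O_\ell(t)$ be the amount of time in $[t_0,t]$ during which line $\ell$ is occupied. Define
$$\tau:=\inf\{t\in[t_0,1]:\ O_\ell(t)\ge\theta\text{ or }|S_t\cap\ell|\ge\theta K\text{ for some line }\ell\},$$
with $\inf\varnothing=\infty$. Before $\tau$ we have $w_x\le\rho+2\theta\le3\theta$. Hence, for every unseen cell $x$ and every occupied line $\ell$,
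$$h_x\le\lambda_x\le(1+4\theta)h_x,\qquad(1-\theta)K\le\sum_{y\in\ell}\lambda_y\le(1+4\theta)K.\tag{5.1}$$

We will repeatedly use two consequences, both valid before $\tau$.

- A vacant line has exactly $N_t$ attacked cells, so it becomes occupied at rate at most $2(N_t+\rho K)$.
- An occupied line is vacated whenever a cell in the other line of its rook becomes seen. This happens at rate at least $(1-\theta)K$.

Let $F_t$ be a function of the ordered list of cells seen by time $t$. Its *drift* $\mathcal DF_t$ is the sum over $x$ of $\lambda_x(t)$ times the change in $F$ caused by seeing $x$. For $\gamma\ge0$, Dynkin's formula reads
$$\mathsf E\big[e^{-\gamma(t-t\wedge\tau)}F_{t\wedge\tau}\big]=e^{-\gamma(t-t_0)}F_{t_0}+\mathsf E\int_{t_0}^{t\wedge\tau}e^{-\gamma(t-s)}(\gamma F_s+\mathcal DF_s)\,ds.\tag{5.2}$$

**Lemma 5.1.** *Let $a=\theta K/250$ and $I=\int_{t_0}^{1\wedge\tau}(N_t+\rho K)\,dt$. In both regimes,*
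$$\mathsf P(\tau\le1,\ I\le a)\le6Ke^{-a}.$$

*Proof.* If a counting process $J$ has continuous compensator $A$, then $\exp\{J-(e-1)A\}$ and $\exp\{(1-e^{-1})A-J\}$ are nonnegative local martingales. So each of the inequalities $J\le2A+a$ and $A\le2J+2a$ holds at all times with probability at least $1-e^{-a}$.

Fix a line $\ell$ and work up to time $1\wedge\tau$. Let $J^+$ count the times $\ell$ becomes occupied, and $J^-$ the times it is vacated. Let $J^\circ$ count the cells of $\ell$ that become seen while $\ell$ is already occupied. Their compensators satisfy
$$A^+\le2I,\qquad A^-\ge KO_\ell/2,\qquad A^\circ\le2KO_\ell.$$
On $\{I\le a\}$, outside an event of probability $3e^{-a}$, we obtain in turn
$$J^+\le5a,\qquad J^-\le J^++1\le6a,\qquad KO_\ell\le28a,\qquad J^\circ\le113a.$$
Then $O_\ell<\theta$, and $\ell$ has at most $\theta K/2+118a<\theta K$ seen cells. If this holds for all $2K$ lines, then $\tau>1$. ∎

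In regime (O) we have $I\le1$, so
$$\mathsf P(\tau\le1)\le6Ke^{-\sqrt K/250}.\tag{5.3}$$

### 5.2. One trajectory

**Proposition 5.2.** *Delete a sparse set $D$ and give the other cells i.i.d. uniform values. Let $Z_\ell$ be the number of cells whose trajectory ends in line $\ell$. Then $\mathsf EZ_\ell=K+O(\sqrt K)$, uniformly in $D$ and $\ell$.*

*Proof.* By symmetry, assume that $\ell$ is a row. Work in regime (O), and let $y$ be the cell of $\ell$ in the current column of the rook. Let $Y$ indicate that the rook is in $\ell$. Let $Y'$ indicate that the rook is not in $\ell$ and $y$ is seen. Before $\tau$,
$$\mathcal DY\le2-KY/2,\qquad\mathcal DY'\le2\theta K+2KY-KY'/2.$$
The first bound follows from (5.1). For the second, $Y'$ can become $1$ in only two ways. Either the rook leaves $\ell$, or it moves along its row to one of the fewer than $\theta K$ columns whose cell in $\ell$ is seen. When $Y'=1$, at least $K-2\theta K$ available moves along the row reset it to $0$.

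Since $\theta K\ge8$, the function $H=\theta KY+Y'$ satisfies $\mathcal DH\le4\theta K-KH/4$. By (5.2) with $\gamma=K/4$,
$$\mathsf E[H_t;\,t<\tau]\le\theta Ke^{-K(t-t_0)/4}+16\theta.\tag{5.4}$$

Next, before $\tau$,
$$|KY+\mathcal DY-1|\le4\theta+5H.$$
Indeed, if $Y=Y'=0$, then $\mathcal DY=\lambda_y\in[1,1+4\theta]$. If $Y'=1$, then $\mathcal DY=0$. If $Y=1$, then $|K+\mathcal DY|\le4\theta K$.

Apply (5.2) to $Y$ with $\gamma=K$ and $t=1$, and use (5.3) and (5.4). Writing $u=1-t_0$, we get
$$\mathsf EY_1=e^{-Ku}\mathbf 1\{x_0\in\ell\}+\frac{1-e^{-Ku}}K+O\Big(\frac\theta K+\theta e^{-Ku/4}\Big).$$
Integrate over $t_0\in(0,1)$. The trajectory from $x_0$ ends in $\ell$ with probability
$$\frac1K+O\Big(\frac{\theta+\mathbf 1\{x_0\in\ell\}}K\Big).$$
Now sum over the $K^2(1-O(\theta))$ cells outside $D$, at most $K$ of which lie in $\ell$. ∎

### 5.3. Many trajectories

In the rest of this section we work in regime (S). Let $b_t$ be the total intensity of births and $d_t$ that of mergers. The quantity
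$$\Delta_t:=|b_t-n|+\sum_{x\text{ corner}}|\lambda_x(t)-1|$$
measures the departure from a coalescent with entrances at rate $n$. The main obstacle is that a corner which has already been seen cannot cause a merger. The next lemma shows that such corners are rare.

For a process $F$ and $\gamma\ge0$, write
$$\langle F\rangle_\gamma:=\mathsf E\int_0^{1\wedge\tau}e^{-\gamma(1-t)}F_t\,dt.$$

**Lemma 5.3.** *For every $\gamma\in[0,\sqrt n]$,*
$$\langle N^2\rangle_\gamma\le11\langle n\rangle_\gamma,\qquad\langle\Delta\rangle_\gamma\le168\,\theta\langle n\rangle_\gamma.$$
*Moreover, $\mathsf P(\tau\le1)\to0$.*

*Proof.* All pointwise bounds below are for times before $\tau$. Note that
$$2\rho KN=2\sqrt\rho\sqrt n\,N\le\theta(n+N^2).\tag{5.5}$$
At least $(K-N)^2-\theta K^2$ cells are neither attacked nor seen. So (5.1) and (5.5) give $|b-n|\le4\theta(n+N^2)$. If $Q$ is the number of seen corners, it follows that
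$$\Delta\le8\theta(n+N^2)+Q.$$

We bound the drift of $Q$. When a rook is removed, one of its lines is vacated, so its cell does not become a corner at that step. The cell that has just become seen holds a rook, so it is not a corner either. Thus new seen corners arise only in a line that has just become occupied. They are previously seen cells of that line whose other line was already occupied.

The vacant rows together contain at most $\theta KN$ seen cells in occupied columns. Each vacant row becomes occupied at rate at most $2(N+\rho K)$. The same holds with rows and columns exchanged. On the other hand, a seen corner stops being a corner when its row is vacated. Therefore
$$\mathcal DQ\le4\theta KN(N+\rho K)-(1-\theta)KQ\le5\theta K(n+N^2)-(1-\theta)KQ.$$

We have $Q\ge0$, $Q_0=0$, and $\gamma\le\sqrt n\le\theta K$. So (5.2) yields $\langle Q\rangle_\gamma\le6\theta\langle n+N^2\rangle_\gamma$, and hence
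$$\langle\Delta\rangle_\gamma\le14\theta\langle n+N^2\rangle_\gamma.\tag{5.6}$$

Now apply (5.2) to $N$. We have $\mathcal DN=b-d\le n-N^2+N+\Delta$ and $(\gamma+1)N\le2\sqrt nN\le4n+N^2/4$. Thus
$$0\le\big\langle5n-\tfrac34N^2\big\rangle_\gamma+14\theta\langle n+N^2\rangle_\gamma.$$
Once $14\theta\le1/4$, this gives the first bound, and (5.6) gives the second.

Finally, take $\gamma=0$. By Cauchy–Schwarz, $\mathsf EI\le\sqrt{11n}+\rho K\le5\sqrt n=5\theta^2K$. Markov's inequality gives $\mathsf P(I>\theta K/250)\le1250\,\theta$, and Lemma 5.1 completes the proof. ∎

**Proposition 5.4.** *If $n\to\infty$ and $n=o(K^2)$, then $N_1/\sqrt n\to1$ in probability.*

*Proof.* Let $\gamma=\sqrt n$ and $f(z)=\sqrt{(z-\gamma)^2+\gamma}$. Then $|f'|\le1$ and $0\le f''\le\gamma^{-1/2}$. For $z\ge0$,
$$(n-z^2)f'(z)=-(z+\gamma)\frac{(z-\gamma)^2}{f(z)}\le-\gamma f(z)+\gamma^{3/2}.$$
Before $\tau$ we have $|b-d-(n-N^2)|\le N+\Delta$ and $b+d\le2(n+N^2)$. Taylor's formula gives
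$$\gamma f(N)+\mathcal Df(N)\le\gamma^{3/2}+N+\Delta+\frac{n+N^2}{\sqrt\gamma}.$$
Since $\langle1\rangle_\gamma\le1/\gamma$, Lemma 5.3 gives $\langle n+N^2\rangle_\gamma=O(\gamma)$ and $\langle\Delta\rangle_\gamma=O(\theta\gamma)$. Cauchy–Schwarz gives $\langle N\rangle_\gamma=O(1)$. By (5.2),
$$\mathsf E\big[|N_1-\gamma|;\,\tau>1\big]\le\mathsf E[f(N_1);\,\tau>1]=O(\sqrt\gamma+\theta\gamma)=o(\gamma).$$
As $\mathsf P(\tau\le1)\to0$, the claim follows. ∎

### 5.4. A coalescent approximation

**Proposition 5.5.** *Fix $m$ and start trajectories from $m$ independent uniform cells. Partition $[m]$ according to the equilibrium reached, and label each block by the ranking of its equilibrium divided by $K$. This labeled partition converges in distribution to $\Pi^m$, with labels that are, given $\Pi^m$, i.i.d. uniform on $[0,1/2]$.*

*Proof.* Use regime (S) with $n=1$.

*Step 1: the partition.* Number the births in order of occurrence. Let $\Xi_t$ be the partition of the births up to time $t$ according to the rook that carries them. Let $\Xi^*$ be the Markov chain, started from the empty partition, in which a new singleton arrives at rate $1$ and each pair of blocks merges at rate $2$. Call its generator $q$.

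For a fixed partition $\alpha$, the drift of $\mathbf 1\{\Xi_t=\alpha\}$ differs from $q(\Xi_t,\alpha)$ by at most $\Delta_t$. By (5.2) and Lemma 5.3 with $\gamma=0$,
$$\mathsf P(\Xi_t=\alpha)=\mathbf 1\{\alpha=\varnothing\}+\int_0^t\sum_{\beta}\mathsf P(\Xi_s=\beta)\,q(\beta,\alpha)\,ds+o(1),$$
uniformly in $t$. The sum involves only $\alpha$ and its finitely many predecessors. Each transition increases by one the quantity
$$2\,(\text{number of elements})-(\text{number of blocks}).$$
Induction on this quantity, with Grönwall's inequality, gives $\mathsf P(\Xi_t=\alpha)\to\mathsf P(\Xi_t^*=\alpha)$ uniformly in $t\in[0,1]$.

*Step 2: the final values.* Let $\alpha$ be a partition of $[m]$ with $j$ blocks. On $\{\Xi_1=\alpha\}$, let $\xi_1,\dots,\xi_j$ be the equilibria of these blocks. Fix $s_1,\dots,s_j>0$ and put $t_*=1-\max_is_i/K$.

On the event $E=\{\Xi_{t_*}=\alpha,\ \tau>t_*\}$, let $\zeta$ be the first time after $t_*$ at which one of the following happens:

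- a birth or a merger;
- for some $i$, a move of the $i$-th rook at a time later than $1-s_i/K$.

Set $\zeta=\infty$ if there is no such time. Before $\tau$, births and mergers have total intensity at most $2+2m^2$ as long as $N\le m$. Since $1-t_*=O(1/K)$, it follows that
$$\mathsf P(\Xi_1=\alpha,\ KU_{\xi_i}>s_i\text{ for all }i)=\mathsf P(E,\ \zeta>1)+o(1).$$

By (5.1), before $\zeta\wedge\tau$ the intensity of $\zeta$ is
$$\kappa_t=2K\,\#\{i:t>1-s_i/K\}+O(\theta K),$$
where the constant depends on $m$. On $E$, the process $\mathbf 1\{\zeta>t\wedge\tau\}\exp\{\int_{t_*}^{t\wedge\tau}\kappa_s\,ds\}$ is a uniformly bounded martingale started at $1$. On $\{\zeta>1,\tau>1\}$ its final value is $\exp\{2\sum_is_i+O(\theta)\}$. Hence $\mathsf P(E,\zeta>1)=\mathsf P(E)e^{-2\sum_is_i}+o(1)$. With Step 1, this gives
$$\mathsf P(\Xi_1=\alpha,\ KU_{\xi_i}>s_i\text{ for all }i)\to\mathsf P(\Xi_1^*=\alpha)\prod_ie^{-2s_i}.$$

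So, given the partition, the variables $KU_{\xi_i}$ are asymptotically i.i.d. exponential with rate $2$. By Lemma 2.1, $\Lambda(\xi_i)/K-g(KU_{\xi_i})\to0$ in probability. The function $g$ maps this exponential law to the uniform law on $[0,1/2]$.

*Step 3: a sample of fixed size.* The number of births is at most the number $M$ of marked cells, and both converge in law to Poisson$(1)$. They are therefore equal with probability tending to one.

Condition on $\{M=m\}$, an event with positive limiting probability, and renumber the marked cells uniformly at random. They form a uniform sample without replacement, independent of $\Psi$. Its total variation distance from an i.i.d. sample tends to zero. The same conditioning and renumbering turn the arrival times of $\Xi^*$ into i.i.d. uniform times, and so turn $\Xi_1^*$ into $\Pi^m$. ∎

## 6. Proofs of the main results

On $\{W_K\ge k\}$, let $D_k=\{x:\Psi(x)\le\Psi(\eta_k)\}$. Whether a cell is an equilibrium depends only on the positions of the cells with lower potential. So, given $D_k$ and the potential on it, the remaining cells are in uniformly random order. We may generate this order from fresh i.i.d. uniform values.

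Suppose that every line has at least one, and at most $\sqrt K/3$, of the original values $U_x$ below $K^{-2/3}$. Then every equilibrium has value below $K^{-2/3}$, and every $D_k$ is sparse. Binomial tail bounds therefore give
$$\mathsf P(\text{some }D_k\text{ is not sparse})\le2Ke^{-K^{1/3}}+2Ke^{2K^{1/3}-\sqrt K/3}=o(K^{-2}).\tag{6.1}$$

**Proof of Theorem 3.2.** Condition on $\{W_K\ge k\}$, on a sparse $D_k$, and on the potential on $D_k$. A trajectory started outside $D_k$ first follows, to its end, the trajectory obtained by deleting $D_k$. It then moves to its highest neighbor in $D_k$, if it has one. Since $\eta_k$ is the highest cell of $D_k$, the trajectory reaches $\eta_k$ exactly when that endpoint is a neighbor of $\eta_k$.

If $\ell$ and $\ell'$ are the lines of $\eta_k$, we thus have
$$|\mathsf{BoA}(\eta_k)|=1+Z_\ell+Z_{\ell'}.$$
By Proposition 5.2, the conditional mean is $2K+O(\sqrt K)$. By (6.1), the non-sparse case contributes $o(1)$. The last assertion follows from Lemma 2.1. ∎

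**Proof of Theorem 3.3.** By Lemma 2.1 and (6.1), it suffices to work conditionally as above, along an arbitrary sequence of sparse sets $D_k$. Give $\eta_k$ the value $0$ and the cells outside $D_k$ fresh uniform values, still written $U_x$.

The basin is a tree rooted at $\eta_k$, in which $\Gamma$ maps each other vertex to its parent. A *slot* is a pair $(x,\ell)$ formed by a vertex and one of its two lines. The only possible child of $x$ in $\ell$ is the next cell $y$ above $x$ in $\ell$. It is a child exactly when the other line $\ell'$ of $y$ has no value in $(U_x,U_y)$. So the basin is a binary tree, in which row children and column children are distinguished.

Fix such a tree $\mathfrak t$ with $m$ vertices. It has $m-1$ filled slots and $m+1$ empty ones. Working outward from the root, choose cells as follows.

- For each slot $(x,\ell)$, choose a cell $y\in\ell$. If the slot is filled, $y$ represents the child.
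- For each empty slot, also choose a cell $z$ in the other line $\ell'$ of $y$.

Require that each chosen cell lie outside $D_k$ and introduce a line not used before. Since $D_k$ is sparse, there are $(1-o(1))K^{3m+1}$ such choices.

For each choice, impose the following conditions on the values.

- At every slot, $U_y=U_x+u/K$ with $u>0$, and $\ell$ has no value in $(U_x,U_y)$.
- At a filled slot, $\ell'$ has no value in $(U_x,U_y)$.
- At an empty slot, $U_z=U_x+v/K$ with $0<v<u$, and $\ell'$ has no value in $(U_x,U_z)$.

These conditions force the basin to have shape $\mathfrak t$. They also determine the chosen cells from the values, so different choices give disjoint events.

Because every chosen cell introduces a new line, the forbidden intervals on each line are disjoint and contain no value of a chosen cell of that line. Each line involved has $K-O(\sqrt K)$ further cells outside $D_k$, and only boundedly many cells lie in two of these lines. For fixed gaps $u,v$, the probability that the further cells avoid the forbidden intervals therefore tends to
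$$\prod_{\text{filled slots}}e^{-2u}\prod_{\text{empty slots}}e^{-u-v},$$
uniformly over the choices.

The change of variables from values to gaps contributes a factor $K^{-(3m+1)}$. By Fatou's lemma,
$$\liminf_K\mathsf P(\text{the basin has shape }\mathfrak t)\ge\Big(\int_0^\infty e^{-2u}du\Big)^{m-1}\Big(\iint_{0<v<u}e^{-u-v}\,dv\,du\Big)^{m+1}=4^{-m}.$$
There are $C_m=\frac1{m+1}\binom{2m}m$ binary trees with $m$ vertices, and $\sum_{m\ge1}C_m4^{-m}=1$. The lower bounds sum to one over all finite trees, so each is in fact a limit. ∎

**Proof of Theorem 3.4.** We use two results of Kingman (see Bertoin, 2006, Theorem 2.1 and Proposition 2.9).

- An exchangeable partition of $\mathbb N$ has ranked block frequencies $(P_j)$. Given these, it is distributed as if each integer independently joined block $j$ with probability $P_j$ and otherwise stayed a singleton.
- Exchangeable partitions converge in law, in the sense of all finite restrictions, if and only if their ranked frequencies converge in finite-dimensional distributions.

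We first show that $\sum_jP_j=1$. In the construction of $\Pi^m$, consider the blocks containing a particle that entered before time $1-\delta$. After that time, their number decreases from $i$ at rate $i(i-1)$. Given that it is nonzero, its mean $\mu$ satisfies $\mu'\le-\mu(\mu-1)\le-(\mu-1)^2$, by Jensen's inequality. Thus $\mu(1)\le1+1/\delta$.

The expected number of blocks of $\Pi^m$ is therefore at most $\delta m+1+1/\delta$. By the first result above, it is at least $m\,\mathsf E[1-\sum_jP_j]$. Divide by $m$, let $m\to\infty$, and then let $\delta\to0$.

(a) An infinite i.i.d. sample of cells, partitioned by basins, has ranked frequencies $(B_j/K^2)$. By Proposition 5.5 and the second result above, they converge to $(P_j)$ in finite-dimensional distributions. Both sequences sum to one. Skorokhod's representation and Scheffé's lemma then give convergence in $\ell^1$.

(b) The functions $(p,v)\mapsto p^{r-1}f(v)$, with $r\in\mathbb N$ and $f$ continuous, span a dense subspace of $C([0,1]^2)$. Their integrals against our measures are bounded. So it suffices to prove convergence of mixed moments:
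$$\mathsf E\prod_{i=1}^l\sum_\eta p_\eta^{r_i}f_i\big(\Lambda(\eta)/K\big)\ \to\ \mathsf E\prod_{i=1}^l\sum_jP_j^{r_i}f_i(V_j).$$
Put $m=\sum_ir_i$ and split $[m]$ into groups of sizes $r_1,\dots,r_l$. For a labeled partition of $[m]$, consider the function
$$\prod_{i=1}^l\mathbf 1\{\text{group }i\text{ lies in one block}\}\,f_i(\text{label of that block}).$$
The left side is its expectation for the labeled partition of Proposition 5.5. Since $\sum_jP_j=1$, the right side is its expectation for $\Pi^m$ with i.i.d. uniform labels. Proposition 5.5 gives the convergence. ∎

**Proof of Theorem 3.5.** (a) The distinct cells of the sample form a set that is uniform given its size, and this size is $(1+o(1))n$ in probability. For fixed $\delta>0$, it can therefore be coupled to lie between the marked sets with parameters $(1-\delta)n$ and $(1+\delta)n$, with probability tending to one. The number of basins hit is monotone in the set, so Proposition 5.4 gives the claim.

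(b) In regime (S), given $\Psi$, the variable $N_1$ is a sum of independent indicators with mean
$$L(\rho)=\sum_\eta\Big(1-(1-\rho)^{|\mathsf{BoA}(\eta)|}\Big).$$
Its conditional variance is at most $L(\rho)$. By Chebyshev's inequality, $|\sqrt{N_1}-\sqrt{L(\rho)}|\le n^{1/8}$ with probability at least $1-n^{-1/4}$. Proposition 5.4 then gives $L(\rho)/(K\sqrt\rho)\to1$ in probability whenever $\rho\to0$ and $\rho K^2\to\infty$.

Define the nonincreasing function
$$\phi_K(z)=\frac{\sqrt m}K\,\#\{\eta:|\mathsf{BoA}(\eta)|>mz\}.$$
For fixed $s>0$, take $\rho=1-e^{-s/m}$. Then, in probability,
$$\int_0^\infty e^{-sz}\phi_K(z)\,dz=\frac{\sqrt m\,L(\rho)}{sK}\ \to\ s^{-1/2}=\int_0^\infty\frac{e^{-sz}}{\sqrt{\pi z}}\,dz.$$
Every subsequence has a further subsequence along which this holds almost surely for all rational $s>0$. By monotonicity it then holds for all $s>0$.

Convergence of the Laplace transforms of measures on $[0,\infty)$ implies convergence of their distribution functions at continuity points (Feller, 1971, XIII.1, Theorem 2a). Along the subsequence, therefore, $\int_0^z\phi_K\to2\sqrt{z/\pi}$ for all $z$. Since $\phi_K$ is monotone, comparison with difference quotients gives $\phi_K(z)\to(\pi z)^{-1/2}$. Hence, along the full sequence,
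$$\phi_K(z)\to(\pi z)^{-1/2}\quad\text{in probability, for each }z>0.\tag{6.2}$$
The case $z=1$ is (b).

(c) Take $m=K^2/j^2$ in (6.2). The number of basins larger than $zK^2/j^2$, divided by $j$, tends to $(\pi z)^{-1/2}$. This limit exceeds $1$ for $z<1/\pi$ and is below $1$ for $z>1/\pi$. So $j^2B_j/K^2\to1/\pi$ in probability. ∎

**Proof of Corollary 3.6.** Part (a) is Proposition 5.5 with $m=1$.

For (b), take $m=2$. The time remaining after both particles have entered has density $2(1-u)$ on $[0,1]$. So they merge with probability
$$\int_0^12(1-u)(1-e^{-2u})\,du=\frac{1-e^{-2}}2.$$

The first claim in (c) follows from Theorem 3.4(a) and $\sum_jP_j=1$. For the second, let $e_2,e_3,\dots$ be i.i.d. exponential with mean one, and put
$$c=\mathsf P\Big(\sum_{i\ge2}\frac{e_i}{i(i-1)}<\frac\delta2\Big).$$
The series converges almost surely and each term can be arbitrarily small, so $c>0$. For every $m$, with probability at least $c$, all particles that enter before time $1-\delta/2$ lie in one block of $\Pi^m$. Letting $m\to\infty$ gives $\mathsf P(P_1\ge1-\delta/2)\ge c$. Theorem 3.4(a) completes the proof. ∎

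## 7. List of symbols

| Symbol | Meaning |
|---|---|
| $b_t,\ d_t$ | total intensities of births and mergers |
| $B_j$ | size of the $j$-th largest basin |
| $D_k$ | cells with potential at most $\Psi(\eta_k)$ |
| $\mathcal DF$ | drift of $F$ |
| $P_j,\ V_j$ | limiting rescaled sizes and rankings of the giant basins |
| $Q_t$ | number of seen corners |
| $R_t,\ N_t,\ S_t$ | rooks, their number, and seen cells |
| $U_x,\ T_x$ | value and time of cell $x$ |
| $W_K$ | number of equilibria |
| $\Gamma$ | one step of the reluctant dynamic |
| $\Delta_t$ | error in the coalescent rates |
| $\eta_k,\ \Lambda$ | $k$-th best equilibrium, and ranking |
| $\theta,\ \tau$ | tolerance and associated stopping time |
| $\lambda_x$ | intensity with which $x$ becomes seen |
| $\Pi^m$ | coalescent partition with uniform entrance times |
| $\rho$ | marking probability |
| $\Psi$ | potential |
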